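\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\sst}{\mathrm{SST}}
\newcommand{\smu}{\mathrm{SMU}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Multi-Agent Path Finding with Unassigned Agents\\
Is NP-Hard with One Assigned Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robots that have no task are interchangeable, and a network flow can route any number of them once the paths of the working robots are fixed. This suggests that Multi-Agent Path Finding with unassigned agents (MAPF-UA) is hard only when many agents have targets. This article proves that one target is enough. In the standard model with simultaneous moves, deciding whether a single assigned agent can reach its target without delay is NP-complete, even on grid maps of maximum degree three and bounded pathwidth. The reduction stores a truth assignment in the timing of a stream of unassigned agents, and it has three further consequences. First, makespan-optimal anonymous path finding, which is polynomial, becomes NP-hard when one agent is labeled. Second, on biconnected grid maps, minimizing service time is polynomial for one assigned agent and NP-hard for two. Third, for one assigned agent on a bridgeless graph with vertex set $V$, the least number of unassigned-agent moves in a time-optimal plan can be approximated within a factor of $2|V|$, whereas a factor of $|V|^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.
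\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a dense warehouse or an automated laboratory, a few working robots often share the floor with many idle ones. Multi-Agent Path Finding (MAPF)~\cite{stern} gives every robot a target. MAPF with unassigned agents (MAPF-UA), introduced by Felner and Stern~\cite{felner}, gives targets only to the working robots. The others must yield when needed and may stop anywhere. The main cost is the sum of service time (SST) of the assigned agents, and a secondary cost is the sum of moves by unassigned agents (SMU).

Jin et al.~\cite{jin} build a solver on an asymmetry between the two groups. They show that min-cost flow routes the unassigned agents in polynomial time once the assigned paths are fixed. Their flow-oracle conflict-based search (FOCBS) therefore branches only on assigned agents. In their experiments, it handles thousands of unassigned agents when the number of assigned agents is held small. Their NP-hardness proof uses no unassigned agents and arbitrarily many assigned ones.

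These results leave a basic question unanswered: \emph{is optimal MAPF-UA polynomial when the number of assigned agents is fixed?} Without unassigned agents it is, by search in the joint configuration space. A positive answer in general would confine the combinatorial explosion to the working robots. We show that, unless $\mathrm P=\mathrm{NP}$, the answer is negative already for one assigned agent.

Earlier hardness results for time objectives use many agents with targets. Anonymous MAPF has a polynomial makespan algorithm~\cite{yuflow}. With two teams of interchangeable agents, makespan is NP-hard on planar graphs~\cite{yuplanar}, grid maps~\cite{geftgrid}, and trees~\cite{gefttree}, but both teams grow with the input in these reductions. Ma~\cite{ma} proves hardness of anonymous sum-of-costs when agents stay at their targets. Di Nezza et al.~\cite{dinezza} prove hardness for a variant with untasked agents in which the entire fleet must park at stations.

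The closest single-robot result is due to Papadimitriou et al.~\cite{prst}. They show that moving one robot among movable obstacles with the fewest total moves is NP-hard. Deligkas et al.~\cite{deligkas} show that minimizing total moves with one target is fixed-parameter tractable in the number of all robots. That objective charges for each obstacle move. Service time does not, and one time step can shift an arbitrarily long line of obstacles. For example, a lone assigned agent never has to wait in a bridgeless graph, by the rotation argument behind priority inheritance~\cite{pibt}.

Other algorithms for few targets among many targetless agents include the high-density planner of Makino and Ito~\cite{makino} and the SAT-based solvers of Surynek~\cite{surynek}. To our knowledge, no hardness result for service time was known for any fixed number of assigned agents.

The difficulty in proving one is that unassigned agents have no identity, target, or cost with which to record a choice. Our reduction records choices in their timing. It borrows two general ideas: the cut bound for flows over time~\cite{ford}, and the device of letting truth values change in only one direction along a narrow graph~\cite{lms}.

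The article makes four contributions.
\begin{enumerate}
\item Deciding whether one assigned agent can arrive without delay is NP-complete on grid maps of maximum degree three and bounded pathwidth (Theorem~\ref{thm:main}).
\item On the same maps, two-team makespan minimization is NP-hard when one team is a single agent (Theorem~\ref{thm:teams}).
\item On biconnected grid maps, minimizing SST is polynomial for one assigned agent and NP-hard for two (Theorem~\ref{thm:two}).
\item Jin et al.\ propose searching among SST-optimal paths to reduce SMU. For one assigned agent on a bridgeless graph, we show that their start-avoiding rule already attains the best approximation exponent possible in polynomial time, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:lex}).
\end{enumerate}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} gives the reduction and its analysis, Section~\ref{sec:cons} derives the consequences, and Section~\ref{sec:conclusion} closes with open problems.

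\section{Problem Formulation}
\label{sec:problem}

We use the model and the objectives of~\cite{jin}.

\begin{definition}[MAPF-UA]
An instance consists of an undirected graph $G=(V,E)$, $n$ assigned agents with starts $s_i$ and targets $g_i$, and $m$ unassigned agents (\emph{U-agents}) with starts only. The starts are distinct. In each time step, every agent waits or moves to an adjacent vertex. No two agents may occupy one vertex at the same time or cross one edge in opposite directions in the same step. A \emph{plan} is such a motion that ends with every assigned agent on its target.
\end{definition}

In particular, an agent may enter a vertex while another leaves it, and the agents on a cycle may rotate.

The service time of an assigned agent is the first time from which it remains on its target, and $\sst$ is the sum of these times. The cost $\smu$ counts the moves of U-agents up to the largest service time. Let $C^*$ be the minimum $\sst$. For assigned paths $\pi^A$ that extend to a plan, let $Q(\pi^A)$ be the minimum $\smu$ of such a plan.

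\begin{definition}[Optimality]
A plan with assigned paths $\pi^A$ is \emph{sequentially optimal} if $\sst=C^*$ and $\smu=Q(\pi^A)$. The \emph{lexicographic optimum} $Q^*$ is the minimum $\smu$ over all plans with $\sst=C^*$.
\end{definition}

\begin{proposition}[Flow oracle~{\cite[Prop.~1]{jin}}]
\label{prop:oracle}
Given conflict-free assigned paths $\pi^A$ of horizon $T$, one can find an extension with $\smu=Q(\pi^A)$, or determine that no extension exists, in time polynomial in $|V|$, $|E|$, and $T$.
\end{proposition}

\begin{definition}[Zero delay]
\textsc{Zero-Delay} asks whether an instance has a plan with $\sst=\sum_i\dist(s_i,g_i)$.
\end{definition}

Such a plan needs fewer than $|V|$ steps, so \textsc{Zero-Delay} is in NP.

A \emph{grid map} is a finite induced subgraph of the square grid $\mathbb Z^2$. The \emph{layer} of a grid vertex $(x,y)$ is $x+y$. Every move changes the layer by one. We call it \emph{forward} if the layer increases and \emph{backward} otherwise.

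\section{Hardness with One Assigned Agent}
\label{sec:main}

The assigned agent $a$ first walks against four streams of U-agents and then along a corridor, the \emph{trunk}. The trunk is so crowded that clearing it in time pushes the streams at full rate. Each lane change of $a$ lets one extra U-agent pass it. Those that cannot pass take a longer bypass. The streams keep up exactly when $a$ changes lanes often enough in every time window of a certain length. This condition compares choices made one period apart, and so it carries a truth assignment from clause to clause.

\subsection{Ladders on the Grid}

A \emph{ladder} has a vertex $v(j,\ell)$ for each \emph{track} $j\in\mathbb Z$ and layer $\ell\in\mathbb Z$, the edges $v(j,\ell)v(j,\ell+1)$, and a set of rungs. For $|j-j'|=1$, the \emph{rung $j\to j'$ at layer $\ell$} is the edge $v(j,\ell)v(j',\ell+1)$. Rungs are undirected, and the arrow describes a forward traversal.

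A \emph{panel} is a set of six layers $6c,\ldots,6c+5$. We allow at most one rung per panel. It must be at layer $6c+2$ if $j'<j$, and at layer $6c+3$ if $j'>j$. Thus a ladder has maximum degree three.

\begin{lemma}[Embedding]
\label{lem:ladder}
Every ladder is an induced subgraph of the grid, with $v(j,\ell)$ in layer $\ell$.
\end{lemma}
\begin{proof}
Use the coordinates $\ell=x+y$ and $u=x-y$. Two grid points are adjacent exactly when both coordinates differ by one. Place $v(j,\ell)$ at $u=4j+o$. The offsets $o$ in the six layers of a panel are as follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Track & Offsets\\
\midrule
not on the rung of the panel & $0,1,0,1,0,1$\\
track $j$ of a rung between $j$ and $j+1$ & $0,1,2,3,2,1$\\
track $j+1$ of a rung $j+1\to j$ & $0,1,0,1,2,1$\\
track $j+1$ of a rung $j\to j+1$ & $0,1,2,1,0,1$\\
\bottomrule
\end{tabular}
\end{center}
Each track becomes an induced path. Vertices of different tracks are adjacent only if one has offset $3$ on some track $j$ and the other has offset $0$ on track $j+1$ in a neighboring layer. This happens once in each panel with a rung, and the edge is that rung.
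\end{proof}

\subsection{Instance Construction}
\label{sec:construction}

We reduce from monotone satisfiability, in which each clause has only positive or only negative literals. This problem is NP-complete~\cite{gold}. Let $\Phi$ have variables $\xi_1,\ldots,\xi_N$ and clauses $C_1,\ldots,C_M$. Assume that both kinds of clause occur, and list the positive clauses first. Set
\begin{equation}
\label{eq:param}
\begin{aligned}
P&=72N, & \lambda&=P+7,\\
\kappa&=2\lambda-2N, & X_0&=(M+1)P,\\
X&=X_0+MP+20, & \tau&=6X+3,\\
\tau_j&=3^j\tau\quad(0\le j\le5), & D&=2\tau_5 .
\end{aligned}
\end{equation}
Note that $X\equiv2$ and $\tau_j\equiv3\pmod 6$. For each integer $r\ge0$, we define an instance $\mathcal I_r$. The main theorem uses $r=0$.

\subsubsection{Lanes and Trunk}
For $0\le j\le5$, \emph{lane $j$} is the part of track $j$ that ends in layer $\tau_j+1$. The \emph{main lanes} $1,\ldots,4$ begin in layer $-D$. Lane $0$ begins in layer $X+7$, and lane $5$ begins in layer $-20$.

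The trunk is a path $z_{X+1},\ldots,z_{D+r}$ with $z_\ell$ in layer $\ell$. It begins on track $0$, moves to track $-1$ after layer $X+6$, and moves from track $j-1$ to track $j$ after layer $\tau_j+6$ for $0\le j\le4$. Its last $r$ vertices form the \emph{tail}.

\subsubsection{Rungs}
Table~\ref{tab:rungs} lists the rungs that do not depend on the clauses. The trunk is joined to the lanes by exactly these edges: $v(1,X)z_{X+1}$, $z_{X+6}v(0,X+7)$, and the six \emph{junctions} $z_{\tau_j}v(j,\tau_j+1)$.

\begin{table}[t]
\centering
\caption{Fixed Rungs}
\label{tab:rungs}
\begin{tabular}{@{}llll@{}}
\toprule
Role & Rung & Layer & Range\\
\midrule
Merge & $j\to j+1$ & $3-6j$ & $1\le j\le4$\\
Exit & $2\to1$ & $X-6$ &\\
Exit & $1\to0$ & $X$ &\\
Split & $j+1\to j$ & $X+6+6j$ & $1\le j\le4$\\
Junction & $j-1\to j$ & $\tau_j$ & $0\le j\le5$\\
Trunk & $0\to-1$ & $X+6$ &\\
Trunk & $j-1\to j$ & $\tau_j+6$ & $0\le j\le4$\\
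\bottomrule
\end{tabular}
\end{table}

Clause $C_p$ receives a \emph{period} of $P$ layers that begins at $Y_p=X_0+(p-1)P$. Within it, variable $\xi_i$ receives a \emph{block} of 72 layers that begins at $h=Y_p+72(i-1)$. The block contains three \emph{groups} of two panels each.
\begin{itemize}
\item The \emph{early group} begins at $h+12$. Its first rung is $2\to3$ if $\xi_i\in C_p$, and $2\to1$ otherwise. Its second rung is $4\to3$.
\item The \emph{late group} begins at $h+36$. Its first rung is $2\to3$ if $\neg\xi_i\in C_p$, and $2\to1$ otherwise. Its second rung is $4\to3$.
\item The \emph{return group} begins at $h+60$. If $i<N$, its rungs are $1\to2$ and $3\to4$. If $i=N$, its only rung is $3\to2$.
\end{itemize}
The rungs of a group that begins at $h'$ are at layers in $[h'+2,h'+9]$. Hence the rungs of period $p$ are at layers in $[Y_p+14,Y_p+P-3]$.

\subsubsection{Detour}
Take the subgraph of this ladder induced by the lanes and the trunk, and embed it by Lemma~\ref{lem:ladder}. Replace the part of lane $5$ between $v(5,0)$ and $v(5,8)$ by a \emph{detour}. From $v(5,0)$, it takes $2$ steps in direction $+x$, then $\lambda$ steps in direction $-y$, $2$ steps in direction $+x$, and $\lambda+4$ steps in direction $+y$. This lengthens lane $5$ by $2\lambda$.

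The detour extends into the empty side of the outermost track, and its long arms are two units apart. The result is therefore a connected grid map of maximum degree three. Each layer contains at most seven vertices.

\subsubsection{Agents}
The assigned agent $a$ has start $s=v(2,0)$ and target $g=z_D$. A U-agent starts on each of the following vertices:
\begin{itemize}
\item the vertices of the main lanes in layers $\ge2X_0$;
\item the vertices of lane $0$ in layers $\ge2X+13$;
\item the vertices of lane $5$ in layers $\ge\tau-2N-25$;
\item for $0\le j\le5$, the vertices $z_\ell$ with $\tau_j\le\ell<2\tau_j$, called \emph{segment $j$};
\item the vertices of the tail.
\end{itemize}
The instance has size polynomial in $N$, $M$, and $r$.

\subsection{Routes and Slots}

A \emph{route} is a path from $s$ to $v(1,X)$ that uses only forward moves. It stays in the main lanes. A route exists, so $\dist(s,g)=D$, and every shortest path uses only forward moves. The only edge that enters the trunk in the forward direction is $v(1,X)z_{X+1}$. Thus, in a plan with $\sst=D$, agent $a$ follows a route and then the trunk, and it is in layer $t$ at time $t\le D$. \emph{Step $t$} is the step from time $t$ to time $t+1$.

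\begin{definition}[Regular route]
A route is \emph{regular} if, among its steps $X_0,\ldots,X-1$, every $\lambda$ consecutive steps include at least $2N$ rungs.
\end{definition}

The \emph{slot} of a U-agent in layer $\ell$ at time $t$ is $t+\ell$. It never decreases, and it is constant while the agent moves backward. A backward-moving agent of slot $2t$ shares a layer with $a$ at time $t$. One of slot $2t+1$ crosses $a$ during step $t$.

Given a route, call a slot in $[2X_0,2X]$ \emph{blocked} if it is even, or if it equals $2t+1$ and step $t$ is not a rung. The \emph{lane} of a blocked slot $2t$ or $2t+1$ is the lane of $a$ at time $t$. A \emph{window} is a set of $2\lambda$ consecutive slots in $[2X_0,2X]$. The odd slots of a window correspond to $\lambda$ consecutive steps. Hence
\begin{equation}
\label{eq:window}
\parbox{0.85\columnwidth}{a route is regular if and only if every window contains at most $\kappa$ blocked slots.}
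\end{equation}

\subsection{Theoretical Analysis}

\begin{lemma}[Encoding]
\label{lem:encoding}
A regular route exists if and only if $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Suppose an assignment satisfies $\Phi$. In each block of $\xi_i$, take a rung of the early group if $\xi_i$ is true and of the late group otherwise. Then take a return rung. In period $p$, this path uses lanes $1$ and $2$ until it reaches a true literal of $C_p$, and lanes $3$ and $4$ afterward. It can therefore take the last rung $3\to2$ and begin the next period in lane $2$. The exit rung $2\to1$ completes a route.

This route uses the same $2N$ groups in every period. Each group has its rungs in an interval of eight layers. Any $\lambda=P+7$ consecutive layers contain a translate of that interval by a multiple of $P$. Translates that belong to no period end before $X_0$ or after $X$. Thus every $\lambda$ consecutive steps among $X_0,\ldots,X-1$ include $2N$ rungs.

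Conversely, consider a regular route. Early and late rungs lead from even lanes to odd lanes, and return rungs lead from odd lanes to even lanes. In each block, the route therefore takes at most one early or late rung and at most one return rung. Steps $Y_p,\ldots,Y_p+\lambda-1$ can only use rungs of period $p$. By regularity, the route takes exactly two rungs in every block.

Define an assignment $A_p$ by making $\xi_i$ true when the route takes an early rung in its block of period $p$. Each period ends with $3\to2$, so each period begins in lane $2$ and must use a rung $2\to3$. Hence $A_p$ satisfies $C_p$.

Suppose $\xi_i$ is true in $A_p$ and false in $A_{p+1}$. Let its block in period $p$ begin at $h$, and let the route take the early rung in step $t\le h+21$. Then $t+\lambda\le h+P+28$, which precedes the late group of $\xi_i$ in period $p+1$. Steps $t+1,\ldots,t+\lambda$ thus include at most
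\[
(2N-2i+1)+(2i-2)=2N-1
\]
rungs, contradicting regularity. So a variable that is true in one period is true in all later periods.

Let $C_q$ be the last positive clause. For $p\le q$, a variable that satisfies $C_p$ under $A_p$ is still true in $A_q$. For $p>q$, a variable that satisfies $C_p$ under $A_p$ is already false in $A_q$. Thus $A_q$ satisfies $\Phi$.
\end{proof}

\begin{lemma}[Necessity]
\label{lem:necessity}
In every plan for $\mathcal I_r$ with $\sst=D$, the route of $a$ is regular.
\end{lemma}
\begin{proof}
Partition the vertices into three sets. The \emph{outlet} $O$ consists of the main-lane vertices in layers $\le-21$. The set $Z$ consists of the vertices $z_\ell$ with $\ell\ge\tau$. The set $B$ contains the rest. We bound the number $\omega$ of U-agents in $O$ at time $\tau$ from both sides.

\emph{Lower bound.}
At time $\tau$, agent $a$ is on $z_\tau$, so all U-agents in $Z$ are ahead of it. None can pass $a$ on the trunk. Each of them either ends in the tail or first leaves the trunk through a junction $j\ge1$ in one of the steps $\tau,\ldots,\tau_j-1$. A junction carries one agent per step. Hence $Z$ holds at most $r+\sum_{j=1}^5(\tau_j-\tau)$ U-agents at time $\tau$. It initially holds $r+\sum_{j=0}^5\tau_j$, so it has lost at least $6\tau$.

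The vertices of $B$ that initially hold no U-agent are counted as follows:
\begin{center}
\begin{tabular}{@{}ll@{}}
main lanes & $4(2X_0+20)$,\\
trunk & $\tau-X-1$,\\
lane $0$ & $X+6$,\\
lane $5$ & $\tau-2N-5+2\lambda=\tau+\kappa-5$.
\end{tabular}
\end{center}
So $B$ can gain at most $4(2X_0+20)+2\tau+\kappa$ U-agents. The others must be in $O$, which gives
\begin{equation}
\label{eq:lower}
\omega\ge4(\tau-20-2X_0)-\kappa .
\end{equation}

\emph{Upper bound.}
Fix a window $S=[\sigma,\sigma+2\lambda-1]$ with $b$ blocked slots. For a U-agent counted by $\omega$, let $\alpha$ be its slot at time $0$, and let $\beta$ be its slot when it first enters $O$. This entry occurs at one of the four main-lane vertices of layer $-21$. Therefore $2X_0\le\alpha\le\beta\le\tau-21$.

Only main-lane agents start in layers below $\sigma$, so at most $4(\sigma-2X_0)$ agents have $\alpha<\sigma$. At most four agents share a value of $\beta$, so at most $4(\tau-20-\sigma-2\lambda)$ have $\beta\ge\sigma+2\lambda$.

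Every remaining agent has its slot in $S$ until it enters $O$. Its layer minus the time starts positive, never increases, and becomes negative. It decreases by at most two per step. Hence, for some $t$, one of the following \emph{meetings} occurs:
\begin{itemize}
\item the agent is in layer $t$ at time $t$, in slot $2t$;
\item the agent moves from layer $t+1$ to layer $t$ in step $t$, in slot $2t+1$.
\end{itemize}
Since this slot is in $S$, the meeting takes place within layers $X_0,\ldots,X$, and hence on lanes $1,\ldots,5$.

It cannot take place on lane $5$. After the meeting, the agent's layer is at most the time, so a visit to layer $X+31$ would put it in a slot greater than $2X$. It therefore cannot leave lane $5$ by the split rung, and it must reach $O$ through the detour. This raises its slot by at least $2\lambda$, which is impossible within $S$.

Each slot admits at most four meetings on the main lanes, and a blocked slot admits at most three. For an even slot, this is because $a$ occupies one of the four vertices. For a blocked odd slot, at most one rung joins the two layers, so the four lane edges form their only perfect matching. Agent $a$ crosses one of these edges in the opposite direction.

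There are thus at most $8\lambda-b$ remaining agents. Adding the three bounds gives
\begin{equation}
\label{eq:upper}
\omega\le4(\tau-20-2X_0)-b .
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, $b\le\kappa$. The route is regular by~\eqref{eq:window}.
\end{proof}

\begin{lemma}[Sufficiency]
\label{lem:sufficiency}
If a regular route exists, then $\mathcal I_r$ has a plan with $\sst=D$ in which the agents of the tail never move.
\end{lemma}
\begin{proof}
Agent $a$ follows the route and then the trunk. Let $b_1<\cdots<b_J$ be the blocked slots, and let $j_i$ be the lane of $b_i$. By~\eqref{eq:window},
\begin{equation}
\label{eq:spacing}
b_{i+\kappa}\ge b_i+2\lambda\qquad\text{whenever }i+\kappa\le J .
\end{equation}

During steps $0,\ldots,\tau_j-1$, the agents of segment $j$ walk backward along the trunk, cross junction $j$, and follow the agents of lane $j$. The last of them leaves $z_{\tau_j}$ as $a$ enters it, so they never conflict with $a$. We describe the other moves in two phases. All U-agents start in positive layers, so none reaches layer $-D$ within $D$ steps.

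\emph{Phase 1: until time $\tau-5$.}
Each U-agent on a lane advances toward the beginning of that lane in every step, with four modifications.

(i) \emph{Splitting.} The four agents of slot $b_i$ start in layer $b_i\ge2X_0\ge X+31$. Those in lanes $4,3,\ldots,j_i$ take, in this order, the split rung to the next higher lane. Lane $j_i$ is then vacant in this slot, and one agent $d_i$ is on lane $5$.

(ii) \emph{Merging.} The agents of slot $b_i$ that are now in lanes $j_i+1,\ldots,4$ take, in this order, the merge rung to the next lower lane. This vacates lane $4$. If $i>\kappa$, agent $d_{i-\kappa}$ fills the vacancy through the last merge rung.

On the main lanes, all U-agents move backward. Different slots occupy different layers, and the agents of one slot occupy different lanes. They therefore do not conflict with each other. Only slots $2t$ and $2t+1$ can conflict with $a$ at time $t$ or in step $t$. For $t<X_0$, these slots are empty. A blocked slot has the lane of $a$ vacant. In an unblocked slot, $a$ uses a rung while the U-agents use lane edges. So there is no conflict with $a$.

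(iii) \emph{Queueing.} Number the vertices of lane $5$ from $v(5,X+30)$ to $v(5,-20)$ by $1,\ldots,K$, where $K=X+51+2\lambda$. Agent $d_i$ arrives on vertex $1$ at time $e_i=b_i-X-30$. If $i+\kappa\le J$, it must leave vertex $K$ in step $f_i=b_{i+\kappa}+20$. Otherwise, set $f_i=\infty$. By~\eqref{eq:spacing}, $f_i-e_i\ge K-1$. For $e_i\le t\le f_i$, place $d_i$ on vertex
\[
p_i(t)=\min\{t-e_i+1,\;K-w_i(t)\},
\]
where $w_i(t)$ is the number of $k<i$ with $f_k\ge t$.

An index $k$ counted by $w_i(e_i)$ satisfies either $k\ge i-\kappa$ or $b_i-X-50\le b_{k+\kappa}<b_i$. Hence $w_i(e_i)\le\kappa+X+50\le K-1$, and $p_i(e_i)=1$. For finite $f_i$, we have $w_i(f_i)=0$ and $p_i(f_i)=K$. The finite values $f_k$ are distinct, so $p_i$ grows by zero or one per step. If $k<i$ and both agents are in the queue, both terms of the minimum are strictly larger for $k$. The queue is thus conflict-free.

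At most $\kappa$ agents have $f_i=\infty$. From time $2X+20+2\lambda\le3X+20$ on, they rest on the last $\kappa$ vertices and the others have left. The first agent that started on lane $5$ reaches vertex $1$ only at time $5X-2N-52\ge4X$. It initially has $\tau+\kappa-5$ vertices in front of it, so it does not enter the last $\kappa$ vertices during Phase~1.

(iv) \emph{Following.} The agents of lane $0$ pass from $v(0,X+7)$ to $z_{X+6}$. The first arrives at time $X+7$, directly behind $a$. In both phases, every U-agent on the trunk behind $a$ moves forward in every step until time $D$.

\emph{Phase 2: from time $\tau-5$.}
Define six \emph{channels}. Channel $j$ runs backward through segment $j$, crosses junction $j$, and continues along lane $j$.
\begin{itemize}
\item Channel $0$ ends at $v(0,X+7)$ and feeds $z_{X+6}$.
\item Channel $1$ ends at $v(1,X)$ and feeds $z_{X+1}$.
\item Channel $j\ge2$ takes the merge rung to lane $j-1$ and follows that lane to layer $-D$.
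\end{itemize}
The channels are vertex-disjoint, because the merge rungs of higher lanes lie in lower layers.

In each step $t<\tau_j$, all U-agents on channel $j$ advance one vertex along it. The agents on the trunk behind $a$ move as in~(iv), and all other U-agents wait. No waiting agent lies on a moving channel or on the trunk behind $a$. Segment $j$ is empty of its original agents from time $\tau_j$ on.

The only vertex fed from two directions is $z_{X+6}$. Channel $0$ feeds it up to time $\tau$. The first agent from channel $1$ enters $z_{X+1}$ at time $\tau-4$, and so it enters $z_{X+6}$ at time $\tau+1$. The plan is therefore conflict-free, and $a$ reaches $g$ at time $D$.
\end{proof}

\begin{theorem}[Hardness for a fixed number of assigned agents]
\label{thm:main}
For every fixed $n\ge1$, \textsc{Zero-Delay} with $n$ assigned agents is NP-complete. This holds for feasible instances on connected grid maps of maximum degree three with at most seven vertices per layer, and hence of pathwidth at most 13.
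\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:encoding}--\ref{lem:sufficiency}, $\mathcal I_0$ has a plan with $\sst=D=\dist(s,g)$ if and only if $\Phi$ is satisfiable. The unions of two consecutive layers form a path decomposition of width at most 13.

The instance is always feasible. Vertex $s$ has degree two and lies on a cycle, so $G-s$ is connected. It has more than $D$ empty vertices. Interchangeable agents on a connected graph can reach any vertex set of the right size~\cite{yuflow}. They can therefore clear a shortest path while $a$ waits on $s$.

For $n>1$, extend lane $1$ below layer $-D$ by $n-1$ vertices. Make each of them the start and target of a new assigned agent. No other agent can reach these vertices by time $D$, so the answer is unchanged.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no algorithm therefore finds a sequentially optimal plan in time $|V|^{f(n)}$, for any function $f$. This includes every way of choosing branches or cuts around the flow oracle. Nor can the delay $C^*-\sum_i\dist(s_i,g_i)$ be approximated within any factor in polynomial time.

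\begin{remark}[Density and arrival convention]
Lengthening the tail adds occupied vertices, and lengthening the outlet adds empty ones. Theorem~\ref{thm:main} thus holds with $(n+m)/|V|$ confined to any fixed open subinterval of $(0,1)$. For $n=1$, all agents can stop when $a$ first reaches $g$. The theorem then also applies to first-arrival time and to the makespan of the assigned agent.
\end{remark}

\section{Consequences}
\label{sec:cons}

\subsection{One Labeled Agent Among Anonymous Agents}

In two-team MAPF, each team must occupy its own target set, and agents within a team are interchangeable. One team gives a polynomial makespan problem~\cite{yuflow}. The smallest possible second team already makes it hard.

\begin{theorem}[A team of one]
\label{thm:teams}
Minimizing the makespan in two-team MAPF is NP-hard when one team consists of a single agent, even on the grid maps of Theorem~\ref{thm:main}.
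\end{theorem}
\begin{proof}
Let $a$ be one team of $\mathcal I_0$, and let the U-agents be the other. We choose a target set $F$ for the U-agents that does not depend on the route.

A route has at most $2NM+1$ rungs, so $J\ge2M(P-N)+40>\kappa$. In the plan of Lemma~\ref{lem:sufficiency}, exactly $\kappa$ agents therefore remain in the queue. Exactly $\kappa$ vacancies remain unfilled, all on lane $4$. At time $\tau-5$, the occupied set is the same for every regular route, except for the positions of these vacancies in the outlet.

Phase~2 shifts the agents in this part of lane $4$ rigidly and stops at time $\tau_5$. In the remaining $D-\tau_5\ge\kappa$ steps, move them forward until the vacancies between them are closed. The final set $F$ occupied by U-agents is then independent of the route. It can be computed in polynomial time by simulating Phase~2 with the vacancies placed in the first $\kappa$ slots of lane $4$.

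If $\Phi$ is satisfiable, both teams are on their targets at time $D$. Conversely, a solution of makespan $D$ is a plan for $\mathcal I_0$ with $\sst=D$, so $\Phi$ is satisfiable.
\end{proof}

\subsection{Maps Without Bridges}

The maps above have dead ends. For one assigned agent, some bridge is necessary for hardness. The next proposition adds a move count to the known rotation argument~\cite{pibt,dinezza}.

\begin{proposition}[Bridgeless graphs]
\label{prop:bridgeless}
Let $n=1$ and let $G$ be connected and bridgeless. Every shortest path $\pi^A$ from $s$ to $g$ extends to a plan. If it contains $q$ starts of U-agents, then $q\le Q(\pi^A)\le2|V|q$.
\end{proposition}
\begin{proof}
Each of the $q$ agents must move, which gives the lower bound.

As long as some vertex of the path ahead of $a$ is empty, advance $a$ together with the agents between it and the first such vertex. This costs at most $q$ moves per step and keeps $q$ U-agents on the path ahead. When no such vertex remains, at most $q$ steps are left. For each of them, choose a cycle through the next edge and rotate all agents on it. Each rotation costs fewer than $|V|$ moves. The total is at most $q\,\dist(s,g)+q|V|\le2|V|q$.
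\end{proof}

We now remove the dead ends from our instance. Let $\Lambda\ge1$, and start from $\mathcal I_\Lambda$. Continue the trunk past its tail, and lead it from track $4$ to track $-2$ by rungs in six further panels. Return along track $-2$ to layer $-D-33$. Add the rungs $j\to j+1$ at layers $-D-21+6j$ for $-2\le j\le3$. Join consecutive ones along their tracks, and extend each main lane backward to the rung that enters its track. The new vertices are empty. Call this instance $\mathcal I^\circ_\Lambda$, and let $\nu$ be the number of vertices of $\mathcal I_0$.

\begin{lemma}[Closing the map]
\label{lem:closed}
The graph of $\mathcal I^\circ_\Lambda$ is a biconnected grid map of maximum degree three with $O(\nu+\Lambda)$ vertices.
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, there is a plan with $\sst=D$ and $\smu\le\nu^2$ in which the tail agents never move.
\item[(b)] Otherwise, every plan with $\sst=D$ uses each edge $z_{D+r}z_{D+r+1}$, $0\le r<\Lambda$, by time $D$.
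\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:ladder} still gives the embedding. Lane $1$ up to $v(1,X)$, the trunk, and the returning path form a cycle. The rest of lane $1$, lanes $0,2,3,4,5$ with their end connections, and the remaining rungs can be added in this order as ears with distinct endpoints. Hence the graph is biconnected.

Part~(a) follows from Lemmas~\ref{lem:encoding} and~\ref{lem:sufficiency}, since at most $\nu$ agents move for $D\le\nu$ steps.

For part~(b), suppose that $z_{D+r}z_{D+r+1}$ is unused. Delete the agents that start on $z_{D+r+1},\ldots,z_{D+\Lambda}$. The others never cross this edge and cannot get below layer $-D$ by time $D$. Their motion is a plan for $\mathcal I_r$ with $\sst=D$. By Lemmas~\ref{lem:necessity} and~\ref{lem:encoding}, $\Phi$ is satisfiable.
\end{proof}

\begin{theorem}[Threshold on biconnected maps]
\label{thm:two}
On connected bridgeless graphs, a sequentially optimal plan for one assigned agent can be found in polynomial time. For two assigned agents, \textsc{Zero-Delay} is NP-complete, even on biconnected grid maps of maximum degree three.
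\end{theorem}
\begin{proof}
For one agent, choose any shortest path and apply Propositions~\ref{prop:bridgeless} and~\ref{prop:oracle}.

For two agents, take $\mathcal I^\circ_1$ and turn the agent on $z_{D+1}$ into an assigned agent whose target is its start. A plan has zero delay exactly when $a$ arrives at time $D$ and this agent never moves. In that case, the edge $z_Dz_{D+1}$ is unused. By Lemma~\ref{lem:closed}, such a plan exists if and only if $\Phi$ is satisfiable.
\end{proof}

\subsection{The Lexicographic Objective}

FOCBS breaks ties in favor of paths that visit few starts of U-agents~\cite{jin}. In the setting where the sequential problem is easy, this rule has an approximation guarantee, and its exponent cannot be improved unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Approximating the lexicographic optimum]
\label{thm:lex}
Let $n=1$ and let $G$ be connected and bridgeless.
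\begin{enumerate}
\item[(a)] A shortest path that contains the fewest starts of U-agents, followed by one oracle call, gives in polynomial time a plan with $\sst=C^*$ and $\smu\le2|V|Q^*$.
\item[(b)] For every $\varepsilon>0$, approximating $Q^*$ within a factor of $|V|^{1-\varepsilon}$ is NP-hard, even on biconnected grid maps of maximum degree three.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:bridgeless}, the $\sst$-optimal paths are exactly the shortest paths. Dynamic programming finds one with the least number $q$ of starts. The same proposition gives $Q^*\ge q$ and bounds the cost of this path by $2|V|q$. This proves~(a).

For~(b), use $\mathcal I^\circ_\Lambda$ with $\Lambda=\nu^k$, where $k\ge3$ is a constant with $k\varepsilon>2$. Here $C^*=D$. If $\Phi$ is satisfiable, Lemma~\ref{lem:closed}(a) gives $Q^*\le\nu^2$. Otherwise, Lemma~\ref{lem:closed}(b) gives $Q^*\ge\Lambda$, because $a$ uses none of the listed edges. Since $|V|=O(\nu^k)$, the ratio $\nu^{k-2}$ exceeds $|V|^{1-\varepsilon}$ for all sufficiently large formulas.
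\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Routing unassigned agents around fixed paths is a flow problem, but choosing even one path around them is NP-hard. This holds on narrow grid maps of maximum degree three. On biconnected grid maps, the hardness begins at two assigned agents. For one assigned agent on such maps, the sequential objective is polynomial while the lexicographic objective is almost linearly hard to approximate, which gives a worst-case reason for preferring the former.

Our instances are highly structured and do not contradict the good empirical scaling of FOCBS. They show that a polynomial bound on that scaling requires assumptions on the map or the traffic, unless $\mathrm P=\mathrm{NP}$. Two questions remain open. The reduction separates zero delay from positive delay, so it does not exclude an approximation scheme for $\sst$ with a fixed number of assigned agents. It also needs cycles, so it does not settle the corresponding problem on trees.

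\end{document}
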